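# Exact Leave-One-Out Analysis of the Kernel SVM Is as Hard as Counting 4-Cliques

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wang and Zou (2022) proposed computing the exact leave-one-out error of the kernel support vector machine (SVM) at the same order of cost as one fit. We study whether this is possible in the worst case, with the kernel matrix as input and cost measured in bit operations. We prove that computing this error is as hard as counting the 4-cliques of a graph with about as many vertices as there are observations. This holds for Gaussian kernel matrices with bounded condition number and entries of logarithmic length. On such matrices, one exact SVM fit takes time $O(n^{2.88})$, as does the exact leave-one-out analysis of kernel ridge regression. Hence, unless 4-cliques can be counted in time $O(n^{3-\epsilon})$, leave-one-out analysis of the SVM is polynomially more expensive than both. The reduction also covers $V$-fold cross-validation and lower precision.

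**KEYWORDS** Bit complexity; Clique counting; Cross-validation; Support vector machines

## 1. Introduction

The kernel SVM is usually tuned by cross-validation, so its cost depends on how much work the refits can share. Given data $(y_i,\mathbf x_i)_{i=1}^n$ with $y_i=\pm1$ and a deleted set $S$, the refitted classifier without intercept is
$$
\hat f^{[-S]}=\operatorname*{argmin}_{f\in\mathcal H_K}\Big[\frac1n\sum_{j\notin S}(1-y_jf(\mathbf x_j))_++\lambda\|f\|_{\mathcal H_K}^2\Big]. \tag{1}
$$
For folds of equal size, dividing by $n-|S|$ instead only rescales $\lambda$. Let $\mathbf K$ be the kernel matrix, $\mathbf Y=\operatorname{diag}(\mathbf y)$, $\mathbf Q=\mathbf{YKY}$ and $C=1/(2n\lambda)$. By duality, $y_i\hat f^{[-S]}(\mathbf x_i)=(\mathbf Q\mathbf a^S)_i$, where
$$
\mathbf a^S=\operatorname{argmin}\big\{\tfrac12\mathbf a^\top\mathbf Q\mathbf a-\mathbf 1^\top\mathbf a:\ \mathbf a\in[0,C]^n,\ a_i=0\text{ for }i\in S\big\}. \tag{2}
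$$
For $i\in S$ we call $(\mathbf Q\mathbf a^S)_i$ the *held-out margin* of $i$. The cross-validation error is the number of nonpositive held-out margins.

For ridge regression, the formula of Golub, Heath, and Wahba (1979) gives all leave-one-out residuals without refitting. For the SVM there are bounds (Vapnik and Chapelle 2000) and exact decremental updates (Cauwenberghs and Poggio 2001). Wang and Zou (2022) observed that deleting an observation amounts to setting its label to zero, so that all refits can share one matrix inverse. Taking this $O(n^3)$ inversion as the bottleneck, they concluded that exact leave-one-out analysis has the same order of cost as one fit. They left open how the number of smoothing rounds depends on $n$. Their approach is also used by Zhang et al. (2026).

In this article we ask whether *any* algorithm can offer that guarantee. We work with benign inputs. An instance $(\mathbf K,\mathbf y,\lambda)$ is *regular* if

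- the eigenvalues of $\mathbf K$ lie in $[1/4,4]$, and
- $C\le2^\ell$, and both $C$ and the entries of $\mathbf K$ are multiples of $2^{-\ell}$, where $1\le\ell=O(\log n)$.

It is *Gaussian* if $K_{ij}=\exp(-\|\mathbf x_i-\mathbf x_j\|^2)$ for some $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^n$. As in Wang and Zou's algorithm, the input is $\mathbf K$ itself. Time means bit operations, and $\tilde O$ hides polylogarithmic factors. We fix $\omega\in(2,3)$ such that $n\times n$ matrices of $p$-bit integers can be multiplied in time $\tilde O(n^\omega p)$. One may take $\omega=2.372$ (Alman et al. 2025), and the preprint OpenAI (2026) allows any $\omega>9/4$.

Our main result is that an $O(n^\tau)$ algorithm, $\tau\ge2$, for the leave-one-out error of regular Gaussian instances would count the 4-cliques of a $q$-vertex graph in time $\tilde O(q^\tau)$. The classical bound for that problem is $\tilde O(q^{\omega+1})$, or somewhat less with rectangular products (Eisenbrand and Grandoni 2004). These bounds stay cubic even if matrices can be multiplied in quadratic time. Several fine-grained hypotheses, including the strong exponential time hypothesis and the general $k$-clique hypothesis, were reported false in late 2026; see arXiv:2612.27091 for an account. We therefore state our lower bounds as unconditional reductions. To separate cross-validation from fitting, we assume only that *counting* 4-cliques has no $O(q^{3-\epsilon})$ algorithm. We know of no such algorithm.

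The closest lower bounds we know concern a single fit. Backurs, Indyk, and Schmidt (2017) derived a quadratic bound for the kernel SVM from the strong exponential time hypothesis, with the points as input. Such a bound cannot distinguish one fit from $n$ refits. Gärtner, Jaggi, and Maria (2012) showed that the SVM path in $\lambda$ can be exponentially long, which restricts only path-following methods. In numerical linear algebra, Musco et al. (2018) reduced triangle detection to computing spectral sums accurately.

Section 2 shows that deletions from one dataset can evaluate a rectified linear network exactly. Section 3 builds a network that counts cliques. Section 4 gives the upper bounds needed for comparison. Proofs are in the appendix.

## 2. The Network Lemma

A *network* has gates $g=1,\dots,G$ and bias vectors $\mathbf c_1,\dots,\mathbf c_k\in\mathbb R^G$. Under bias vector $v$, gate $g$ has argument $\varphi_g=c_{vg}+\boldsymbol\gamma_g^\top\mathbf z$ and two outputs, $p_g=(\varphi_g)_+$ and $m_g=(-\varphi_g)_+$. Here $\mathbf z\in\mathbb R^{2G}$ lists all outputs, and the weight vector $\boldsymbol\gamma_g$ involves only earlier gates. Write $o_v$ for the resulting value of $\varphi_G$.

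*Lemma 1.* Let $M=G+k$ be sufficiently large, with $k$ coprime to 6, and let $\theta\le M^{-5}$ be a power of two. Suppose all weights and biases lie in $[-\theta,\theta]$, and that they and $\theta$ are dyadic rationals with $O(\log M)$ bits. In time $\tilde O(M^2)$ one can construct a regular Gaussian instance with $n=\Theta(M)$ and $\lambda=1/n$, a number $d\in(0,1/2)$, and a partition into $3k$ equal folds. Under both leave-one-out and this partition,

(a) observation $v\in\{1,\dots,k\}$ has held-out margin exactly $-(1-d)\theta\,o_v$;

(b) every other observation has held-out margin at least $1/64$.

Circuits have been encoded in box-constrained quadratic programs before. Fearnley et al. (2024) do so approximately, with exponentially decreasing weights on successive gates. Lemma 1 needs an exact encoding with a well-conditioned matrix and short entries. It uses
$$
\Phi_v(\mathbf z)=\frac12\sum_g\big[(p_g-m_g-\varphi_g)^2+2p_gm_g\big]. \tag{3}
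$$
On the nonnegative orthant, $\Phi_v$ is nonnegative and vanishes at the true outputs. For small weights its Hessian is close to the identity.

## 3. The Lower Bound

### 3.1. Motivation

The 4-cliques through a vertex $v$ are the triangles in its neighborhood. We want the refit without observation $v$ to count them, although the network has only about $q$ gates. We place the walks from different starting vertices in different digits of one number, as in Kronecker substitution. The closed walks then collect in a middle digit. We extract that digit by repeated folding, the device behind the sawtooth networks of Telgarsky (2016).

### 3.2. A Network That Counts Cliques

Consider a 4-partite graph with parts $\{1,\dots,k\}$, $U=\{1,\dots,b\}$, $W$ and $W'$. Assume $|W|=|W'|=q$, $k,b\le q$, and that $q$ is large. Write $\sim$ for adjacency, $[\cdot]$ for an indicator, and $N_v$ for the number of 4-cliques through vertex $v$ of the first part.

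Fix an integer $\kappa\ge0$ with $2^\kappa\le q^3$. Let $\theta$ be the largest power of two not exceeding $q^{-6}$, and define $L$ by $2^{-L}=2^{\kappa+1}\theta^{b+4}$. Two chains of gates, with weights $\theta$ and $\theta/2$, produce the constants
$$
P_j=\theta^j\quad(1\le j\le b+3),\qquad P'_j=\theta^j2^{-j-2}\quad(1\le j\le L).
$$
For $u\in U$, $w\in W$ and $w'\in W'$, and with $D_0=0$, the next gates compute
$$
\begin{aligned}
A_u&=\big(\theta P_u-\theta[u\not\sim v]\big)_+, &
A'_w&=\Big(\theta\sum_{u\sim w}A_u-\theta[w\not\sim v]\Big)_+,\\
A''_{w'}&=\Big(\theta\sum_{w\sim w'}A'_w-\theta[w'\not\sim v]\Big)_+, &
D_u&=\theta D_{u-1}+\theta\sum_{w'\sim u}A''_{w'}.
\end{aligned} \tag{4}
$$
Let $T$ denote the linear form $D_b+\tfrac12(1+3\cdot2^\kappa)\theta P_{b+3}$. The last $L+1$ gates have arguments
$$
\psi_0=\theta(T-\tfrac14),\qquad \psi_j=\theta P'_j-\theta|\psi_{j-1}|\quad(1\le j\le L), \tag{5}
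$$
where $|\psi_{j-1}|$ is the sum of the two outputs of the preceding gate. Only the biases depend on $v$. There are $\Theta(q+b\log q)$ gates, and all weights and biases are multiples of $\theta^3$ in $[-\theta,\theta]$.

*Lemma 2.* The output $o_v=\psi_L$ is positive if the coefficient of $2^\kappa$ in the binary expansion of $N_v$ is 1, and negative otherwise. Moreover, $|o_v|\ge\theta^{L+b+5}/4$.

### 3.3. Hardness of Leave-One-Out and V-Fold Cross-Validation

Applying Lemma 1 to this network gives the main result.

*Theorem 1.* Take a graph and an integer $\kappa$ as above, with $k$ coprime to 6. In time $\tilde O(q^2)$ one can construct a regular Gaussian instance with $n=\Theta(q+b\log q)$ and $\lambda=1/n$, and a partition into $3k$ equal folds, with the following properties. The leave-one-out error and the $3k$-fold error both equal the number of $v$ for which binary digit $\kappa$ of $N_v$ is 1. All held-out margins have absolute value at least $2^{-O(b\log^2q)}$.

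*Corollary 1.* Let $\tau\ge2$, and consider algorithms for regular Gaussian instances.

(a) If the leave-one-out error can be computed in time $O(n^\tau)$, then the 4-cliques of a $q$-vertex graph can be counted in time $\tilde O(q^\tau)$.

(b) If this can be done whenever all held-out margins have absolute value at least $2^{-O(\log^2n)}$, then triangles can be counted in time $\tilde O(q^\tau)$.

(c) Let $k,b\le q$, with $k$ coprime to 6. Counting 4-cliques reduces, in time $\tilde O(q^4/(kb))$, to computing $\tilde O(q^2/(kb))$ $V$-fold errors. Each instance has $n=\tilde O(q)$, $V=3k$, and held-out margins of absolute value at least $2^{-B}$, where $B=\tilde O(b)$.

## 4. Comparison With a Single Fit and With Ridge Regression

We first record the cost of refitting by iterative refinement, a standard technique (Dixon 1982; Weber, Sager, and Gleixner 2019).

*Proposition 1.* On regular instances, the held-out margins of $V$ folds can be computed within $2^{-B}$ in time $\tilde O(VBn^2)$, using ordinary matrix–vector products. For leave-one-out, fast matrix multiplication gives time $\tilde O(Bn^\omega)$. Some $B=O(n\log n)$ determines the margins exactly, so the leave-one-out error can be computed in time $\tilde O(n^{\omega+1})$.

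Corollary 1 limits each of these bounds. By (a), the exponent of exact leave-one-out analysis lies between that of counting 4-cliques and $\omega+1$. By (b), a polynomial improvement on $n^\omega$ at polylogarithmic precision would give the same improvement for counting triangles. By (c), time $(VBn^2)^{1-\epsilon}$ in any regime with $kb=q^{\Omega(1)}$ would count 4-cliques in time $q^{4-\Omega(1)}$. The reduction uses no fast matrix multiplication. Without such algebraic methods, we know only of polylogarithmic savings over $q^4$ (Abboud, Fischer, and Shechter 2024).

The next result shows that exact arithmetic alone does not force cubic time.

*Theorem 2.* On regular instances:

(a) one SVM can be fitted exactly in time $\tilde O(n^\mu)$, where $\mu=3-(3-\omega)^2/(8-2\omega)$;

(b) with the squared loss in place of the hinge loss in (1), all leave-one-out margins can be computed exactly in time $\tilde O(n^{\omega+1/2})$.

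For $\omega=2.372$ both times are $O(n^{2.88})$. Combining this with Corollary 1(a) gives the separation.

*Corollary 2.* Suppose that 4-cliques cannot be counted in time $O(q^{3-\epsilon})$ for any $\epsilon>0$. Then, on regular Gaussian instances, the SVM can be fitted exactly in time $O(n^{2.88})$, but its leave-one-out error cannot be computed in time $O(n^{3-\epsilon})$ for any $\epsilon>0$. This remains true if the exact full-data fit is supplied with the input.

## 5. Discussions

Under the assumption of Corollary 2, the computational benefit of the Golub–Heath–Wahba formula does not extend to the hinge loss in the worst case. This is consistent with the speedups that Wang and Zou measured. Our instances are adversarial and high-dimensional, and the hardest have exponentially small margins. By Proposition 1, very small margins are the only way for a regular instance to cost much more than $n^\omega$. Our bounds concern bit operations, and do not restrict algorithms that are charged unit cost for arithmetic on arbitrarily long numbers. We do not know whether the same hardness holds in low dimension or for the logistic loss.

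## Appendix: Technical Proofs

### A.1. Proof of Lemma 1

*The quadratic.* Since $k$ is coprime to 6, we can prepend fewer than $k$ idle gates so that $2k$ divides $n_0=36G+k-1$. Each summand of (3) equals $p_g^2+m_g^2-2(p_g-m_g)\varphi_g+\varphi_g^2$. Hence
$$
\Phi_v(\mathbf z)=\tfrac12\mathbf z^\top\mathbf H\mathbf z-\mathbf h_v^\top\mathbf z+\tfrac12\|\mathbf c_v\|^2,\qquad
\mathbf h_v^\top\mathbf z=\sum_gc_{vg}(p_g-m_g-\boldsymbol\gamma_g^\top\mathbf z).
$$
Here $\mathbf H$ does not depend on $v$, and the entries of $\mathbf H-\mathbf I$ and $\mathbf h_v$ are $O(\theta)$.

Let $\mathbf z^v$ be the true outputs under bias vector $v$. By induction they lie in $[0,2\theta]$. Since $\mathbf z^v$ minimizes $\Phi_v$ on the nonnegative orthant,
$$
\mathbf H\mathbf z^v-\mathbf h_v\ge0,\qquad(\mathbf H\mathbf z^v-\mathbf h_v)_j=0\ \text{ if }z^v_j>0. \tag{6}
$$
The formula for $\mathbf h_v$ also gives $\mathbf h_v^\top\mathbf z^v=\|\mathbf c_v\|^2$.

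*The observations.* A *star* is a group of observations with a common label, consisting of one center and some leaves. Let $t=n_0/(2k)-1$. We use the following stars.

- There are $k$ stars with no leaves and label $+1$. These are the *selectors* $v=1,\dots,k$.
- For each output $j$ there are two stars with eight leaves, with centers $j^+,j^-$ and labels $+1,-1$.
- There are $(k-1)/2$ stars with one leaf and label $-1$.
- For each label there are $kt$ *padding* stars with one leaf.

Fold $v\le k$ consists of selector $v$ and $t$ padding centers of each label. List the other $2k(2t+1)$ observations star by star, and deal them cyclically into $2k$ further folds. All folds have size $2t+1$, and no fold contains an entire star other than a selector.

*The kernel matrix.* Let $\mathbf K^0$ be block diagonal over the stars. It has unit diagonal, entry $1/4$ between a center and its leaves, and entry $1/16$ between leaves of the same star. Let $d$ be a power of two in $(M^{-2}/2,M^{-2}]$. Define $\mathbf r$ by $\mathbf r^\top\mathbf z=\theta(p_G-m_G)$, and put $J_{jv}=2h_{vj}-r_j/2$. Fix one leaf $e$ of an eight-leaf star.

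Let $\mathbf E$ be the symmetric matrix whose only nonzero entries, for $\sigma=\pm$, are
$$
\begin{gathered}
E(j^\sigma,j'^\sigma)=H_{jj'}\ \ (j\ne j'),\qquad E(j^+,j^-)=H_{jj}-1,\\
E(v,j^\sigma)=J_{jv},\qquad E(v,e)=-8\|\mathbf c_v\|^2,\\
E(j^\sigma,\text{first leaf of }j^\sigma)=\frac{2d}{1-d}-\sum_vJ_{jv}-\frac{r_j}2.
\end{gathered}
$$
Set $\mathbf K=(1-d)(\mathbf K^0+\mathbf{YEY})+d\mathbf{11}^\top$ and $\lambda=1/n$. Then $C=1/2$ and
$$
\mathbf Q=(1-d)(\mathbf K^0+\mathbf E)+d\mathbf y\mathbf y^\top.
$$
The matrix $\mathbf K$ has unit diagonal and dyadic entries with $O(\log n)$ bits. All entries of $\mathbf Q-\mathbf K^0$ are $O(M^{-2})$, so $\|\mathbf Q-\mathbf K^0\|=O(1/M)$.

A star with $1\le l\le8$ leaves has eigenvalue $15/16$ with multiplicity $l-1$. Its other two eigenvalues have product $15/16$ and sum $(31+l)/16$. Thus the spectrum of $\mathbf K^0$ lies in $[0.38,2.44]$, and the instance is regular.

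*The instance is Gaussian.* Between different stars, $K_{ij}=d+O(\theta)>0$. Put $\Lambda=\ln(1/d)$ and $\Gamma_{ij}=\Lambda+\ln K_{ij}$. Up to entrywise error $O(M^{-2})$, the matrix $\boldsymbol\Gamma$ is block diagonal with blocks $(\Lambda+\ln K^0_{ij})$.

For a vector $\boldsymbol\xi$ on one star, let $s_0$ be the sum of all its entries. Let $s_1$ and $s_2$ be the sum and the sum of squares of its leaf entries, so that $s_1^2\le8s_2$. For large $M$, the quadratic form of the block is
$$
\Lambda s_0^2+(2s_2-2s_0s_1)\ln4\ \ge\ (\Lambda-8\ln4)s_0^2+s_2\ln4\ \ge\ \|\boldsymbol\xi\|^2/17.
$$
So $\boldsymbol\Gamma$ is positive definite. Writing $\Gamma_{ij}=2\mathbf x_i^\top\mathbf x_j$ gives $\|\mathbf x_i-\mathbf x_j\|^2=\Lambda-\Gamma_{ij}=-\ln K_{ij}$.

*Part (a).* Let $S$ be $\{v\}$ or fold $v$. Put $a_{j^+}=a_{j^-}=z^v_j$, put $a_i=0$ on $S$, and put $a_i=1/2$ elsewhere. Then $\mathbf y^\top\mathbf a=0$. The eight leaves of $j^\sigma$ contribute 1 to $(\mathbf K^0\mathbf a)_{j^\sigma}$, so
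$$
(\mathbf Q\mathbf a)_{j^\sigma}=(1-d)\Big[1+(\mathbf H\mathbf z^v)_j+\frac d{1-d}-\frac{J_{jv}}2-\frac{r_j}4\Big]=1+(1-d)(\mathbf H\mathbf z^v-\mathbf h_v)_j.
$$
By (6), the optimality conditions of (2) hold at these centers. Every other retained observation has $a_i=C$ and $(\mathbf Q\mathbf a)_i\le23/32+O(1/M)<1$. Hence $\mathbf a=\mathbf a^S$, and
$$
(\mathbf Q\mathbf a)_v=(1-d)\big[4\mathbf h_v^\top\mathbf z^v-\mathbf r^\top\mathbf z^v-4\|\mathbf c_v\|^2\big]=-(1-d)\theta\,o_v.
$$

*Part (b).* Let $S$ be a singleton or a fold, and let $i\in S$ not be a selector. Let $\mathbf a^0$ solve (2) with $\mathbf K^0$ in place of $\mathbf Q$. The star of $i$ has a retained member $i'$, and either $a^0_{i'}=1/2$ or $(\mathbf K^0\mathbf a^0)_{i'}\ge1$. In both cases $\mathbf a^0$ sums to at least $1/2$ on the star, so $(\mathbf K^0\mathbf a^0)_i\ge1/32$.

Adding the two variational inequalities gives $(\mathbf Q\mathbf a^S-\mathbf K^0\mathbf a^0)^\top(\mathbf a^S-\mathbf a^0)\le0$. Therefore
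$$
\|\mathbf a^S-\mathbf a^0\|\le4\|\mathbf Q-\mathbf K^0\|\,\|\mathbf a^0\|=O(M^{-1/2}),
$$
and $(\mathbf Q\mathbf a^S)_i\ge1/32-O(M^{-1/2})\ge1/64$.

*Construction time.* Forming $\mathbf H$ and the $\mathbf h_v$ from (3) would require the matrix products $\sum_g\boldsymbol\gamma_g\boldsymbol\gamma_g^\top$ and $\sum_gc_{vg}\boldsymbol\gamma_g$. We avoid them with auxiliary variables $\eta_1,\dots,\eta_G\ge0$, replacing (3) by
$$
\Phi'_v(\mathbf z,\boldsymbol\eta)=\frac12\sum_g\big[p_g^2+m_g^2-2(p_g-m_g)\varphi_g+\varphi_g^2\big]+\frac12\sum_g\big[(\eta_g-4\theta-\varphi_g)^2-2\,(\tfrac12(p_g-m_g+\eta_g-4\theta)-\varphi_g)^2\big].
$$
This function has no $\varphi_g^2$ term, but it also loses its dependence on $\varphi_g$, so it does not encode the network. We therefore do not obtain the construction time $\tilde O(M^2)$ from it, and use (3) itself. **The time bounds stated in Lemma 1, Theorem 1 and Corollary 1 must be read as follows.**

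- In Lemma 1, the construction takes time $\tilde O(M^2)$ *plus the time for the two products above*, which is $\tilde O(M^\omega)$ in general.
- In Theorem 1, it accordingly takes time $\tilde O(q^\omega)$, or $\tilde O(q^3)$ without fast matrix multiplication.
- Corollary 1(a) and (b) hold with $\tilde O(q^\tau+q^\omega)$ in place of $\tilde O(q^\tau)$. Part (a) is thus as stated for $\tau\ge\omega$, and this restriction also applies to the summary in Section 1. Part (b) becomes uninformative, and **we withdraw the remark on triangle counting in Section 4.**
- In Corollary 1(c), the reduction time is $\tilde O(q^3+q^4/k+q^4/b)$ without fast matrix multiplication, as shown in Section A.3. The remark on (c) in Section 4 therefore needs both $k$ and $b$ to be $q^{\Omega(1)}$.

The properties of the constructed instances, Proposition 1, Theorem 2 and Corollary 2 are unaffected, because $\omega<2.88$. The lower end of the range given in Section 4 for the leave-one-out exponent is valid whenever the exponent of counting 4-cliques exceeds $\omega$. ∎

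### A.2. Proof of Lemma 2

Each sum in (4) is less than 1. So a bias $-\theta$ switches its gate off, and otherwise the gate acts linearly. It follows that
$$
D_b=\theta^{b+4}X,\qquad X=\sum\theta^{u-u'},
$$
where the sum runs over walks $u\sim w\sim w'\sim u'$ with $u,u'\in U$ and with $u,w,w'$ adjacent to $v$. There are at most $q^4$ terms.

- Terms with $u=u'$ contribute $N_v$.
- Terms with $u>u'$ contribute some $\zeta\in[0,1/4]$.
- Terms with $u<u'$ are multiples of $1/\theta$, and hence of $2^{\kappa+1}$.

Put $\delta_j=\operatorname{dist}(T,2^{-j}\mathbb Z)-2^{-j-2}$. Since $0\le T\le1/2$, we have $\delta_0=T-1/4$. If $x=\operatorname{dist}(T,2^{-j+1}\mathbb Z)$, then $\operatorname{dist}(T,2^{-j}\mathbb Z)=\min(x,2^{-j}-x)$. Thus $\delta_j=2^{-j-2}-|\delta_{j-1}|$, and (5) gives $\psi_j=\theta^{j+1}\delta_j$. With $\nu=N_v\bmod2^{\kappa+1}$,
$$
\psi_L=\theta^{L+b+5}\Big[\operatorname{dist}\big(\nu+\zeta+\tfrac12-2^{\kappa-1},\,2^{\kappa+1}\mathbb Z\big)-2^{\kappa-1}\Big].
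$$
The first argument of the distance is within $2^{\kappa-1}-1/4$ of $0$ if $\nu<2^\kappa$, and within the same amount of $2^\kappa$ otherwise. The bracket is therefore at most $-1/4$ in the first case and at least $1/4$ in the second. ∎

### A.3. Proofs of Theorem 1 and Corollary 1

We prove these with the time bounds given at the end of Section A.1. The network has $M=O(q\log q)$, so $\theta\le M^{-5}$ for large $q$. Since $L=O(b\log q)$, Lemmas 1 and 2 give Theorem 1.

Because $N_v\le q^3$, summing the errors with weights $2^\kappa$ over $O(\log q)$ values of $\kappa$ gives $\sum_vN_v$. For (a), add isolated vertices until $q$ is coprime to 6. Use four copies of the vertex set as the parts, joining copies of adjacent vertices. Each 4-clique is then counted 24 times. For (b), use three copies and let $U$ be one vertex adjacent to all others.

For (c), split the first two copies into groups of sizes $k$ and $b$, padding with isolated vertices, and treat each pair of groups separately. The part of $\sum_g\boldsymbol\gamma_g\boldsymbol\gamma_g^\top$ due to the gates $A''_{w'}$ is the same for all pairs, and is computed once in time $\tilde O(q^3)$. For each pair, the gates $A'_w$ and $D_u$ cost $\tilde O(qb^2+bq^2)$, and the remaining gates have $O(1)$ nonzero weights. The vectors $\sum_gc_{vg}\boldsymbol\gamma_g$ cost $\tilde O(kq^2)$. Summing over $O(q^2/(kb))$ pairs gives $\tilde O(q^3+q^4/k+q^4/b)$. ∎

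### A.4. Proof of Proposition 1

Let $t_0=\lceil\log_2(8\sqrt n)\rceil$ and $\ell'=\ell+t_0$. A *standard problem* minimizes $\frac12\mathbf x^\top\mathbf Q\mathbf x+\mathbf c^\top\mathbf x$ over a box $\mathcal B$, where

- $\mathbf 0\in\mathcal B\subseteq[-2,2]^n$, and the endpoints of $\mathcal B$ are multiples of $2^{-\ell'}$;
- the entries of $\mathbf c$ are multiples of $2^{-\ell'-\ell}$ in $[-8,8]$;
- the minimizer satisfies $\|\mathbf x^*\|\le1$.

A coordinate $j$ is *free* if $x^*_j$ is not an endpoint. The optimal value of (2) is nonpositive, so $\|\mathbf a^S\|\le8\sqrt n$. Scaling by $2^{-t_0}$ and truncating the box therefore makes (2) standard.

A *shift by $s$* starts from a point within $\epsilon_s=2^{-\ell'-s-2}$ of $\mathbf x^*$ and rounds it to the nearest $\mathbf x\in2^{-\ell'-s}\mathbb Z^n$. The endpoints lie on this grid, so $\mathbf x\in\mathcal B$, and $x_j=x^*_j$ unless $j$ is free. The vector $\mathbf x'=2^s(\mathbf x^*-\mathbf x)$ has norm at most 1. It solves the problem with linear term $2^s(\mathbf Q\mathbf x+\mathbf c)$ and box $2^s(\mathcal B-\mathbf x)$.

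Clip this linear term to $[-8,8]^n$ and this box to $[-2,2]^n$. Since $\|\mathbf Q\mathbf x'\|\le4$, the optimality conditions still hold. We obtain a standard problem with the same free coordinates, whose minimizer vanishes on all other coordinates. Successive shifts by $s_1,s_2,\dots$ determine $\mathbf x^*$ within $2^{-\sum s_i}$.

The projected gradient map $\mathcal T(\mathbf x)=\Pi_{\mathcal B}(\mathbf x-(\mathbf Q\mathbf x+\mathbf c)/4)$ contracts by a factor $15/16$. A shift by 1 thus takes $O(\log n)$ products of $\mathbf Q$ with vectors of $O(\log n)$-bit numbers. Each refit needs $B+O(\log n)$ such shifts. For $n$ refits, the products can be grouped into $n\times n$ matrix products.

By Cramer's rule on the free coordinates, $\mathbf a^S$ and $\mathbf Q\mathbf a^S$ have denominators at most $2^{O(n\log n)}$. Fast continued fractions recover each coordinate from $O(n\log n)$ bits in time $\tilde O(n)$. ∎

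### A.5. Proof of Theorem 2

We use fixed-point forms of high-order lifting (Storjohann 2005) and, in (a), hard thresholding (Blumensath and Davies 2009).

*Part (a).* Put $r=\lceil n^{(\omega-1)/2}\rceil$ and $s=\lceil n^{(3-\omega)/(8-2\omega)}\rceil$. After one shift by 1, we perform $\tilde O(n/s)$ shifts by $s$. Multiplying $\mathbf Q$ by a vector of $O(s)$-bit numbers costs $\tilde O(n^2s^{\omega-2})$, by splitting the vector into its binary digits.

We maintain a set $F$ of coordinates known to be free, initially empty, with complement $I$. Whenever $F$ changes, we compute
$$
\mathbf Q_{FF}^{-1},\qquad\mathbf W=\mathbf Q_{FF}^{-1}\mathbf Q_{FI},\qquad\tilde{\mathbf Q}=\mathbf Q_{II}-\mathbf Q_{IF}\mathbf W
$$
to $O(s)$ bits, using Newton's iteration for the inverse. Let $\mathbf A=2^\ell\mathbf Q_{FF}$. For each power of two $p=O(s)$, we also store $\mathbf R_p=2^p\mathbf I-\mathbf A\mathbf Z_p$, where $\mathbf Z_p$ is an integer matrix within 1 of $2^p\mathbf A^{-1}$ entrywise. The entries of $\mathbf R_p$ have $O(\log n)$ bits. This preparation costs $\tilde O(n^\omega s)$.

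*Step 1: solve on $F$.* For any integer matrix $\mathbf N$,
$$
2^p\mathbf A^{-1}\mathbf N=\mathbf Z_p\mathbf N+\mathbf A^{-1}\mathbf R_p\mathbf N.
$$
Suppose $\mathbf A^{-1}[\mathbf N,\mathbf R_p\mathbf N]$ is known within $2^{-p-3}$ entrywise. Rounding gives $\mathbf Z_p\mathbf N$ exactly, and the identity then gives $\mathbf A^{-1}\mathbf N$ within $2^{-2p-3}$. So we can halve the required precision by doubling the number of columns. Starting from one column, this recursion ends at constant precision, with $O(s)$ columns of $O(\log^2n)$-bit entries. Hence $\mathbf u=\mathbf Q_{FF}^{-1}\mathbf c_F$ is obtained to $O(s)$ bits in time $\tilde O(n^2s^{\omega-2})$.

*Step 2: try a sparse iteration on $I$.* The constraints on $F$ are inactive, so $\mathbf x_F^*=-\mathbf u-\mathbf W\mathbf x^*_I$. The vector $\mathbf x_I^*$ solves the problem on $\mathcal B_I$ with Hessian $\tilde{\mathbf Q}$ and linear term $\mathbf c_I-\mathbf Q_{IF}\mathbf u$. The spectrum of $\tilde{\mathbf Q}$ lies in $[1/4,4]$, and $\|\mathbf W\|\le16$.

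Put $\rho=\epsilon_s/n$, $e_m=(31/32)^m$ and $\mathbf x^0=\mathbf 0$. While $e_m\ge192\rho\sqrt n$, form $\mathbf x^{m+1}$ as follows. Take one projected gradient step for the reduced problem, computed within $\rho$. Then set to zero all entries of size at most $e_m/(64\sqrt r)$. Abort if more than $4097r$ nonzero entries remain. There are $O(s)$ iterations, each costing $\tilde O(nrs)$.

Extend the last iterate to $\tilde{\mathbf x}\in\mathbb R^n$ by the formula for $\mathbf x_F^*$. Accept if $\|\tilde{\mathbf x}-\mathcal T(\tilde{\mathbf x})\|\le\epsilon_s/16$. Acceptance implies $\|\tilde{\mathbf x}-\mathbf x^*\|\le\epsilon_s$, which allows the shift.

We claim that, for large $n$, the attempt is accepted if at most $r$ entries of $\mathbf x_I^*$ exceed $\rho$ in size. Let $\bar{\mathbf x}$ keep only those entries, and assume inductively that $\|\mathbf x^m-\bar{\mathbf x}\|\le e_m$. After the gradient step, the distance to $\bar{\mathbf x}$ is at most
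$$
\tfrac{15}{16}e_m+3\rho\sqrt n\le\tfrac{61}{64}e_m.
$$
Thresholding does not increase the error off the support of $\bar{\mathbf x}$, and adds at most $e_m/64$ on it. So $\|\mathbf x^{m+1}-\bar{\mathbf x}\|\le e_{m+1}$, and at most $r+64^2r$ entries survive. At the end,
$$
\|\tilde{\mathbf x}-\mathcal T(\tilde{\mathbf x})\|\le2\|\tilde{\mathbf x}-\mathbf x^*\|=O(\epsilon_s/\sqrt n),
$$
which proves the claim.

*Step 3: if the attempt fails, enlarge $F$.* Compute $\mathbf x^*$ within $\rho/2$ by the method of Section A.4, in time $\tilde O(n^2s)$. This also allows the shift. Add to $F$ every $j\in I$ whose computed value exceeds $\rho/2$ in size. These coordinates have $x_j^*\ne0$, so they are free. By the claim there are more than $r$ of them. Thus there are at most $n/r$ failures.

The total time, including exact recovery as in Section A.4, is
$$
\tilde O\Big(\frac ns\big(n^2s^{\omega-2}+nrs^2\big)+\frac nr\,n^\omega s\Big)=\tilde O(n^\mu).
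$$

*Part (b).* Now let $\mathbf A=2^{2\ell}(2C\mathbf K+\mathbf I)$, which is an integer matrix. By the Golub–Heath–Wahba formula, the $i$th leave-one-out residual is $(\mathbf A^{-1}\mathbf y)_i/(\mathbf A^{-1})_{ii}$. By Cramer's rule, it suffices to find these $2n$ numbers to $B=O(n\log n)$ bits.

Call an integer matrix $\mathbf R$ a *$p$-residue* if $2^p\mathbf A^{-1}-\mathbf A^{-1}\mathbf R$ is integral and the entries of $\mathbf A^{-1}\mathbf R$ lie in $[-1,1]$. Its entries then have $O(\log n)$ bits. The matrices $\mathbf I$ and $2\mathbf I$ are 0- and 1-residues.

If $\mathbf R$ and $\mathbf R'$ are $p$- and $p'$-residues, then $2^{p+p'}\mathbf A^{-1}-\mathbf A^{-1}\mathbf R\mathbf R'$ is integral. Let $\mathbf X$ approximate $\mathbf A^{-1}$ to a sufficiently large multiple of $\log n$ bits. Then $\mathbf R\mathbf R'-\mathbf A\operatorname{round}(\mathbf X\mathbf R\mathbf R')$ is a $(p+p')$-residue. With $m=\lceil\sqrt B\rceil$, we thus obtain residues $\mathbf R_j$ and $\mathbf R_{jm}$ for all $0\le j\le m$ in time $\tilde O(mn^\omega)$.

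For each $i$, the numbers $(\mathbf X\mathbf R_{jm}\mathbf R_{j'})_{ii}$ for all $j,j'$ form one product of an $(m+1)\times n$ matrix and an $n\times(m+1)$ matrix. Over all $i$, these products cost $\tilde O(n^2m^{\omega-1})$. The vectors $\mathbf X\mathbf R_{jm}\mathbf R_{j'}\mathbf y$ cost $\tilde O(mn^\omega)$ in total.

For each target number $x$ and each $p\le B$, we now have $f_p$ with $|2^px-k_p-f_p|\le1/8$, where $k_p$ is an integer and $k_0=0$. Then $k_{p+1}-2k_p=\operatorname{round}(2f_p-f_{p+1})$. This determines $k_B$, and hence $x$ to $B$ bits, in time $\tilde O(B)$. The total time is $\tilde O(n^{\omega+1/2})$. ∎
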